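\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{A Limit Theorem for Generalized Multi-Source Weber Problems\\ with Random Flat Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a limit theorem for the optimal value of the generalized multi-source Weber problem in $\R^d$. The $m$ targets are independently placed copies of a compact set in $\R^s$, $1\le s<d$, with positive volume and a boundary of measure zero. Position and orientation have a bounded, compactly supported, almost everywhere continuous joint density. Suppose that there are $(\alpha+o(1))m$ centers, where $1/q<\alpha<1/(q-1)$ for an integer $q\ge2$. If $q(d-s)\le d$, the optimal value is zero with probability tending to one. Otherwise, its ratio to $m^{1-(q-1)/(q(d-s)-d)}$ converges in probability to a positive finite constant. Thus the single exponent known for point targets splits into infinitely many. For isotropic segments placed uniformly in a cube of $\R^3$, the Euclidean distance and $1/2<\alpha<1$, we compute the constant in the limit of short segments.
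\end{abstract}

\section{Introduction}

The multi-source Weber problem asks for $k$ centers that serve $m$ demand points at the least total distance. A basic question of location science is how this cost depends on $k$ and $m$ in large typical instances. For points, the answers follow the pattern of the Beardwood--Halton--Hammersley theorem \cite{BHH}; see \cite{FH,Pap,Yuk}. In particular, Hochbaum and Steele \cite{HS} showed that if $\alpha m$ centers are chosen among $m$ uniform points of a square, then the optimal cost is asymptotic to $C_\alpha m^{1/2}$. The ratio $\alpha$ affects only the constant.

Recently, Long, Nam, Tai and Tammer \cite{LNTT} studied the problem with compact target sets and minimal time functions; see also \cite{HLNY}. They proved that the optimal value $v_k$ is attained and is Lipschitz in the targets, and that for $k\ge2$ the solution set is compact exactly when $v_k<v_{k-1}$. Lines and flats also occur as targets in the clustering of incomplete data \cite{Eib,GLS}. To our knowledge, the typical size of $v_k$ has not been determined for such targets. The usual subdivision of space into small independent cubes is unavailable, since every target crosses many cubes.

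A different line of research concerns matchings with independent random costs. For graphs, the limits predicted by M\'ezard and Parisi \cite{MP} have been established \cite{Ald,LW,NPS,Was}. For hypergraphs there are predictions from statistical physics \cite{MMR} and rigorous orders of magnitude \cite{FKNP}.

We connect these subjects. Consider $m$ randomly placed flat targets of dimension $s$ in $\R^d$, under Assumption (A) of Section~\ref{pre}. Let $k/m\to\alpha\in(1/q,1/(q-1))$ and $q(d-s)>d$. Theorem~\ref{main} states that
\[
v_k=\big(C(\alpha)+o(1)\big)\,m^{1-\frac{q-1}{q(d-s)-d}}\quad\text{in probability},\qquad 0<C(\alpha)<\infty .
\]
For segments in $\R^3$, the order of $v_k$ is therefore $1,m^{1/3},m^{2/5},\dots$ on the intervals $(\frac12,1),(\frac13,\frac12),(\frac14,\frac13),\dots$. We do not treat the ratios $\alpha=1/q$, and we compute $C(\alpha)$ only in the limiting case of Theorem~\ref{segments}.

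The cost is carried by clusters of exactly $q$ targets, which form a matching in a sparse geometric hypergraph. For $q\ge3$, the local structure of a hypergraph does not determine its optimal matchings, so two further steps are needed. First, we show that the geometric dependence between edges can be removed, although each target has only finitely many degrees of freedom. This combines Lindeberg's replacement method with an energy estimate in the spirit of Kaufman \cite{Kau}. Second, we rewrite hypergraph matching as a covering problem, to which the interpolation method of \cite{GT,FL,BGT,Sal} applies.

Section~\ref{pre} formulates the problem, and Section~\ref{aux} collects geometric estimates. Sections~\ref{repl} and~\ref{block} carry out the two steps. Section~\ref{asym} contains the main theorems, and Section~\ref{concl} concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B[a;r]$ for a closed ball, and $t_+=\max\{t,0\}$. An event holds \emph{with high probability} if its probability tends to one as $m\to\infty$.

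\section{Preliminaries}\label{pre}

Let $F\subset\R^d$ be compact and convex with $0\in\operatorname{int}F$. Let $\|F\|$ and $\|F^\circ\|$ be the largest norms of points of $F$ and of its polar set. The \emph{minimal time function} of a nonempty closed set $\Omega$ is
\[
T_F(x,\Omega)=\inf\{t\ge0\mid (x+tF)\cap\Omega\ne\emptyset\}.
\]
It satisfies $\dist(x,\Omega)/\|F\|\le T_F(x,\Omega)\le\|F^\circ\|\dist(x,\Omega)$. As in \cite{LNTT}, for compact targets $\Omega^1,\dots,\Omega^m$ put
\[
v_k=\min_{x^1,\dots,x^k\in\R^d}\ \sum_{i=1}^m\min_{1\le j\le k}T_F(x^j,\Omega^i).
\]
For $S\subset I=\{1,\dots,m\}$, let $\cost(S)=\min_x\sum_{i\in S}T_F(x,\Omega^i)$. Then $v_k$ is the least total cost of a partition of $I$ into at most $k$ clusters. The cost is nonnegative and superadditive on disjoint sets.

\medskip\noindent\textbf{Assumption (A).} Let $1\le s\le d-1$ and $c=d-s$. The set $K\subset\R^s$ is compact, with $\vol_s(K)>0$ and $\vol_s(\partial K)=0$. A \emph{motion} $\omega=(z,\Theta)\in\R^d\times O(d)$ defines the target
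\[
\Omega(\omega)=z+\Theta(K\times\{0\}),
\]
whose \emph{rim} is $z+\Theta(\partial K\times\{0\})$. We take $\Omega^i=\Omega(\omega_i)$, where the $\omega_i$ are independent with a fixed law $P$. This law has a bounded, compactly supported, almost everywhere continuous density $g$ with respect to the product of Lebesgue and Haar measure.

\medskip
Assumption (A) is in force throughout. The set $K$ need not be convex.

\begin{definition}
Let $G$ be a hypergraph with edge weights in $[0,A]$. A \emph{matching} is a set $M$ of pairwise disjoint edges, and $w(M)$ is its weight. Put
\[
H(G,t)=\min_M\big\{w(M)+A(t-|M|)_+\big\}.
\]
We write $\ind(G)$ for the largest size of a vertex set containing no edge.
\end{definition}

Deleting an edge, or a vertex together with its edges, raises $H$ by an amount in $[0,A]$.

\section{Auxiliary results}\label{aux}

\begin{lemma}\label{basic}
For $0<t\le1$, $x,y\in\R^d$ and a fixed integer $n$, the following hold.
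\begin{enumerate}
\item[\rm(a)] A target lies within distance $t$ of both $x$ and $y$ with probability at most $Ct^c(1+\|x-y\|/t)^{-c}$.
\item[\rm(b)] Some point lies within distance $t$ of all of $\Omega^1,\dots,\Omega^n$ with probability at most $Ct^{nc-d}$. If the point must also lie within distance $t$ of one of their rims, the probability is $o(t^{nc-d})$ as $t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\Theta$, the vectors $z$ with $\dist(x,\Omega)\le t$ fill a volume at most $Ct^c$. For the rim, this volume is $o(t^c)$ because $\vol_s(\partial K)=0$. The event in (a) also forces the last $c$ coordinates of $\Theta^T(x-y)$ to have norm at most $2t$. Since $c<d$, such $\Theta$ have Haar measure at most $C(1+\|x-y\|/t)^{-c}$. Part (b) follows from independence and a union bound over a $t$-net with $O(t^{-d})$ points.
\end{proof}

We next introduce a discrete model. Fix an integer $p\ge2$, a number $\Lambda>0$ and a closed ball $D\subset\R^c$ centered at $0$. Let $\mathbb M=O(d)\times D$, and fix disjoint Borel sets $W_1,\dots,W_J\subset\mathbb M^p$ that are invariant under permutations of the factors. Let $\rho=\rho_m>0$ and $\sigma=\sigma_m\in(0,1]$ satisfy
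\begin{equation}\label{scale}
\lambda:=m\rho^c\to0,\qquad \log(1/\rho)=O(\log m),\qquad \sigma\lambda^{p-1}\rho^{c-d}=\Lambda .
\end{equation}
Finally, let $\cP$ be a finite partition of the motions, up to a $P$-null set, into bounded \emph{cells} of positive probability whose boundaries have measure zero. We let $\cP$ run through a sequence of such partitions whose largest cell diameter, the \emph{mesh}, tends to zero. For a function $f$ of a motion, $\bar f$ denotes its conditional expectation given the cell.

\begin{definition}\label{model}
The \emph{sites} are the points of $\rho\mathbb Z^d$ in a fixed ball containing the unit neighborhoods of all possible targets. Each site is \emph{open} independently with probability $\sigma$. A motion $(z,\Theta)$ \emph{visits} a site $x$ with \emph{mark} $(\Theta,u)\in\mathbb M$ if $x=z+\Theta(y,\rho u)$ for some $y\in K$.

Each vertex $i\in I$ is declared rigid or resampled. A \emph{rigid} vertex uses $\omega_i$ at every site. A \emph{resampled} vertex uses, at each site, an independent sample from $P$ conditioned on the cell of $\omega_i$. An \emph{edge of level $j$} consists of an open site and $p$ vertices that visit it with marks in $W_j$. We denote the hypergraph by $G^{\rm rig}$ if all vertices are rigid, and by $G^{\rm res}$ if all are resampled. We always require:
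\begin{enumerate}
\item[(U)] either $\sigma\to0$, or almost surely no $p$ rigid vertices form edges at two different sites.
\end{enumerate}
\end{definition}

Constants $C$ do not depend on $m$ or $\cP$, whereas $C_\cP$ may depend on $\cP$. The symbol $o(1)$ refers to $m\to\infty$ with $\cP$ fixed. We call $X$ \emph{negligible} if $\limsup_m\E|X|$ tends to zero with the mesh. All estimates are uniform in the vertex indices and in the choice of the rigid vertices.

At a single site, the two kinds of vertices have the same law. The probability of lying in the cell $\tau$ and visiting $x$ with mark in $d\Theta\,du$ is
\begin{equation}\label{density}
\rho^c\Big(\int_K(g1_\tau)\big(x-\Theta(y,\rho u),\Theta\big)\,dy\Big)d\Theta\,du .
\end{equation}
Extend the integral to all $x$ by rounding $x$ to the lattice. Since $g1_\tau$ is almost everywhere continuous, the result converges boundedly and almost everywhere to $\int_K(g1_\tau)(x-\Theta(y,0),\Theta)\,dy$. Thus sums over sites, multiplied by $\rho^d$, converge to the corresponding integrals.

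Call the vertices $1,\dots,m-1$ \emph{old}. A \emph{stub} is a pair $(S,x)$, where $x$ is open and $S$ is a set of $p-1$ old vertices visiting $x$. Let $\mathcal S_i$ be the set of stubs with $\max S=i$, and put $Y_i=\lambda|\mathcal S_i|$. Let $a_x$ be the number of $(p-2)$-sets of old vertices visiting $x$ if $x$ is open, and $a_x=0$ otherwise. Set
\[
b_{xy}=(1+\|x-y\|/\rho)^{-c},\qquad Q(t)=\lambda^2\rho^c\sum_{\|x-y\|<t}a_xa_yb_{xy}.
\]
Since the sites lie in a fixed ball, $\rho^c\le Cb_{xy}$.

\begin{lemma}\label{moments}
The following estimates hold.
\begin{enumerate}
\item[\rm(a)] $\E Q(t)\le Ct^{d-c}+o(1)$ for every $t>0$, and $\E Q(\infty)\le C+o(1)$.
\item[\rm(b)] $\E Y_i^2\le C+o(1)$.
\item[\rm(c)] The expected number of pairs of edges through vertex $m$ that share their site or a second vertex is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rigid vertex visits $x$ and $y$ with probability at most $C\rho^cb_{xy}$. For a resampled vertex and $x\ne y$, this probability is at most $C_\cP\rho^{2c}\le C_\cP\rho^cb_{xy}$. Moreover,
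\[
\Sigma_l:=\max_x\sum_yb_{xy}^l\le C(1+\rho^{cl-d}\log m).
\]

(a) Classifying two $(p-2)$-sets by the size $l$ of their intersection gives $\E a_x^2\le C\sigma\lambda^{p-2}$ and
\[
\E a_xa_y\le\sigma^2\lambda^{2p-4}\Big(C+C_\cP\sum_{l=1}^{p-2}(b_{xy}/\lambda)^l\Big)\quad\text{for }x\ne y.
\]
There are $O(\rho^{-d})$ sites. By \eqref{scale}, the diagonal contributes $O(\lambda)$ to $\E Q(t)$. The term $C$ contributes at most $C\rho^{d-c}(t/\rho)^{d-c}=Ct^{d-c}$. Since $\rho^{d-c}\le\lambda^{p-1}/\Lambda$, the term with index $l$ contributes at most
\[
C_\cP\rho^{d-c}\lambda^{-l}\Sigma_{l+1}\le C_\cP(\lambda+m^{-l}\log m)=o(1).
\]
Finally, $Q(\infty)=Q(t)$ for a large fixed $t$.

(b) We have $|\mathcal S_i|=\sum_xa_x'1[i\text{ visits }x]$, where $a_x'\le a_x$ counts only vertices smaller than $i$. If $i$ is rigid, this gives $\E Y_i^2\le C\,\E Q(\infty)$. If $i$ is resampled, its visits are independent given its cell. The conditional variance is bounded by the diagonal terms. The mean square of the conditional mean is at most the second moment in the rigid case, by Jensen's inequality.

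(c) Pairs at one site involve at least $p+1$ visitors, so they contribute $O(\lambda)$. Pairs at different sites with $l\ge2$ common vertices contribute at most
\[
C_\cP\sigma^2\rho^{c-d}\lambda^{2p-l-1}\Sigma_l\le C_\cP(\sigma\lambda^{p-l}+m^{1-l}\log m).
\]
This is $o(1)$ if $l<p$ or $\sigma\to0$. In the remaining case, (U) shows that some common vertex is resampled. We may then replace $\Sigma_p$ by $\rho^c\Sigma_{p-1}$, which gives the bound $C_\cP(\rho^c+m^{1-p}\log m)$.
\end{proof}

The next lemma says that a sum along a target essentially depends only on the cell of the target. The coefficients may depend arbitrarily on the old vertices.

\begin{lemma}\label{smooth}
Let $\chi:\mathbb M\to[-1,1]$ be continuous and vanish for $u\in\partial D$. Let $\chi_x(\omega)$ be the value of $\chi$ at the mark if $\omega$ visits $x$, and zero otherwise. Then
\[
X=\lambda\sup_{|e_x|\le a_x}\Big\|\sum_xe_x(\chi_x-\bar\chi_x)\Big\|_{L^2(P)}
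\]
is negligible.
\end{lemma}

\begin{proof}
Extend $\chi$ by zero outside $D$. Let $\pi_1,\pi_2$ be the projections of $\R^s\times\R^c$ onto its factors. A change of variables gives $\iint\chi_x\chi_y\,dz\,d\Theta=\mathcal K(x-y)$, where
\begin{equation}\label{kernel}
\mathcal K(v)=\rho^c\int V(\pi_1\Theta^Tv)\,\Xi(\Theta,\pi_2\Theta^Tv/\rho)\,d\Theta ,
\end{equation}
\[
V(y)=\vol_s\big(K\cap(K-y)\big),\qquad \Xi(\Theta,u')=\int\chi(\Theta,u)\chi(\Theta,u+u')\,du .
\]
Both $V$ and $\Xi$ are continuous with compact support. As in Lemma~\ref{basic}, $|\mathcal K(v)|\le C\rho^{2c}(\rho+\|v\|)^{-c}$.

Fix $t>0$ and a much smaller $\delta>0$. Let $\phi\le C\delta^{-d}$ be a smooth even probability density supported in $\mathbb B[0;\delta]$, and put
\[
\mathcal K'=\mathcal K-2\mathcal K*\phi+\mathcal K*\phi*\phi .
\]
Because $c<d$, both convolutions are bounded in modulus by $C\rho^{2c}(\delta+\|v\|)^{-c}$. Hence $|\mathcal K'(x-y)|\le C\rho^cb_{xy}$ once $\rho\le\delta$.

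Now let $\|v\|\ge t$ and $\|v'-v\|\le2\delta$. Write $v'=\mu Rv$ with $R$ orthogonal and $|\mu-1|+\|R-\mathrm{Id}\|\le C\delta/t$. Substitute $R\Theta$ for $\Theta$ in the formula \eqref{kernel} for $\mathcal K(v')$. By uniform continuity, the integrands for $v$ and $v'$ then differ by an amount that tends to zero with $\delta$, uniformly in $\rho$. Both vanish outside a set of measure $C(\rho/t)^c$. Therefore
\[
|\mathcal K'(v)|\le\varepsilon_1\rho^{2c}\quad\text{for }\|v\|\ge t,
\]
where $\varepsilon_1\to0$ as $\delta\to0$ with $t$ fixed.

Let $f=\sum_xe_x\chi_x$, and convolve it with $\phi$ in the variable $z$. Since $g$ is bounded,
\[
\lambda^2\|f-f*\phi\|_{L^2(P)}^2\le C\lambda^2\sum_{x,y}e_xe_y\mathcal K'(x-y)\le CQ(t)+C\varepsilon_1Q(\infty).
\]
On the other hand,
\[
(\chi_x*\phi)(z,\Theta)=\rho^c\int_K\int_D\chi(\Theta,u)\,\phi\big(x-z-\Theta(y,\rho u)\big)\,du\,dy .
\]
So $f*\phi$ oscillates by at most $\varepsilon_2\rho^c\sum_xa_x$ on each cell, where $\varepsilon_2$ tends to zero with the mesh when $\delta$ is fixed. The function $\bar f$ is the best $L^2(P)$ approximation of $f$ that is constant on cells. Thus
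\[
X^2\le CQ(t)+C(\varepsilon_1+\varepsilon_2^2)Q(\infty).
\]
Apply Lemma~\ref{moments}(a), choosing first $t$, then $\delta$, and then the mesh.
\end{proof}

\section{Stability under resampling}\label{repl}

Let $\mathbf U=(U_1,\dots,U_n)$ be a tuple of sets of old vertices. The \emph{pattern} of a stub $e=(S,x)$ is $L(e)=\{l\mid S\subset U_l\}$. Let $N_{L,j}$ be the number of stubs of pattern $L$ that vertex $m$ completes to an edge of level $j$. For an array $\gamma=(\gamma_{L,j})$ with entries in $[0,1]$, put
\[
\Gamma_{\mathbf U}(\gamma)=\E_m\prod_{L,j}(1-\gamma_{L,j})^{N_{L,j}},
\]
where $\E_m$ averages over vertex $m$ only. A superscript indicates whether this vertex is rigid or resampled.

\begin{lemma}\label{poisson}
For fixed $n$ and $\gamma$, the quantity $\max_{\mathbf U}|\Gamma^{\rm rig}_{\mathbf U}(\gamma)-\Gamma^{\rm res}_{\mathbf U}(\gamma)|$ is negligible.
\end{lemma}

\begin{proof}
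Let $\mathcal F_i$ be generated by the open sites and the data of the vertices $1,\dots,i$.

\emph{Step 1: the effect of one old vertex.} Let $\psi$ be a bounded Borel function on $\mathbb M^p$. For a stub $e=(S,x)$, let $\psi_e(\omega)$ be the value of $\psi$ at the marks of $S$, in increasing order of index, and of $\omega$. It is zero if $\omega$ does not visit $x$. Define
\[
\eta_i(\psi)=m\sup_{|f|\le1}\E\Big[\sum_{e\in\mathcal S_i}\Big|\int f(\psi_e-\bar\psi_e)\,dP\Big|\ \Big|\ \mathcal F_{i-1}\Big].
\]
The supremum can be taken over a countable $L^1(P)$-dense set of functions $f$. We claim that $\eta_i(\psi)$ is negligible.

It is a seminorm in $\psi$, and \eqref{scale} and \eqref{density} give $\E\eta_i(\psi)\le C\|\psi\|_{L^1}$. By density, we may assume that $\psi$ is a product of $p$ functions of the kind in Lemma~\ref{smooth}. Let $\chi$ be the last factor. Vertex $i$ visits each site with probability at most $C\rho^c$, so
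\[
\eta_i(\psi)\le C\lambda\sup_{|f|\le1}\sum_xa_x\Big|\int f(\chi_x-\bar\chi_x)\,dP\Big|\le CX.
\]
The last inequality follows by taking $e_x=\pm a_x$. This proves the claim. Put $\eta_i=\sum_j\eta_i(1_{W_j})$.

\emph{Step 2: comparison with a Poisson law.} Consider the following functions of a motion:
\[
\xi_i=\sum_{e\in\mathcal S_i}\sum_j\gamma_{L(e),j}(1_{W_j})_e,\qquad
\Pi_i=\prod_{e\in\mathcal S_i}\prod_j\big(1-\gamma_{L(e),j}(1_{W_j})_e\big).
\]
They satisfy $\int\xi_i\,dP\le CY_i/m$ and $\bar\xi_i\le C_\cP Y_i/m$. Put $\Gamma^*=\int\exp(-\sum_i\bar\xi_i)\,dP$. In this step, $\approx$ denotes equality up to an error whose maximum over $\mathbf U$ has mean $o(1)$.

Given its cell, a resampled vertex visits the sites independently, each with probability at most $C_\cP\rho^c$. By Lemma~\ref{moments}(c), we may ignore the creation of two edges at one site. Hence $\Gamma^{\rm res}\approx\Gamma^*$.

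For a rigid vertex, $\Gamma^{\rm rig}=\int\prod_i\Pi_i\,dP$. Telescoping gives
\[
\Gamma^{\rm rig}-\Gamma^*=\sum_i\int\Pi_1\cdots\Pi_{i-1}\,(\Pi_i-e^{-\bar\xi_i})\,\zeta_i\,dP,\qquad
\zeta_i=\exp\Big(-\sum_{l>i}\bar\xi_l\Big).
\]
Here $|\Pi_i-1+\xi_i|$ is at most the number of pairs of edges containing both $i$ and $m$, and $|e^{-\bar\xi_i}-1+\bar\xi_i|\le\bar\xi_i^{\,2}$. Round $\zeta_i$ down to a multiple $\zeta_i'$ of $1/\lfloor\sqrt m\rfloor$. Lemma~\ref{moments}(b) and (c) yield
\[
\Gamma^{\rm rig}-\Gamma^*\approx\sum_iD_i,\qquad D_i=\int\Pi_1\cdots\Pi_{i-1}\,\zeta_i'\,(\bar\xi_i-\xi_i)\,dP .
\]
The functions $\zeta_i'$ are constant on cells and nondecreasing in $i$. For large $m$, the sequence $\zeta'$ thus belongs to a deterministic list of at most $m^{|\cP|\sqrt m}\le e^m$ sequences.

\emph{Step 3: a union bound.} Fix a deterministic $\mathbf U$ and a member $\zeta'$ of this list, and define $D_i$ by the same formula. There are at most $e^{(n+1)m}$ such choices. The function $\Pi_1\cdots\Pi_{i-1}\zeta_i'$ is now determined by $\mathcal F_{i-1}$, so
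\[
m|D_i|\le CY_i,\qquad \E\big[m|D_i|\mid\mathcal F_{i-1}\big]\le\eta_i .
\]
For $B,t>0$, put $X_i=\min\{m|D_i|/B,1\}$. Then $\E[e^{tX_i}\mid\mathcal F_{i-1}]\le\exp(e^t\eta_i/B)$. Consequently, $\exp\sum_i(tX_i-e^t\eta_i/B)$ has mean at most one. Apply Markov's inequality and the estimate $x\le\min\{x,B\}+x^2/B$. With probability at least $1-e^{-m}$, all choices satisfy
\[
\sum_i|D_i|\le\frac{(n+2)B}{t}+\frac{e^t}{tm}\sum_i\eta_i+\frac{C}{Bm}\sum_iY_i^2 .
\]
Choose $B$ large, then $t$ large, and then the mesh small. By Step 1 and Lemma~\ref{moments}(b), the mean of the right side becomes arbitrarily small. Since the generating functions lie in $[0,1]$, the proof is complete.
\end{proof}

\begin{proposition}\label{replace}
Give each edge of level $j$ a weight $w_j\in[0,A]$, and fix $\theta\in[0,1]$. Let $\Phi(G)$ be either $H(G,\theta m)$ or $\ind(G)$. Then
$m^{-1}\big(\E\Phi(G^{\rm rig})-\E\Phi(G^{\rm res})\big)$ is negligible.
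\end{proposition}

\begin{proof}
For $\beta>0$, define respectively
\[
Z(G)=\sum_{M\text{ a matching}}e^{-\beta[w(M)+A(\theta m-|M|)_+]},\qquad
Z(G)=\sum_{U\text{ containing no edge}}e^{\beta|U|}.
\]
The expected degree of every vertex is at most $C$. So the logarithm of the number of terms has mean at most $Cm$. Hence $\Phi$ differs from $-\beta^{-1}\log Z$, respectively $\beta^{-1}\log Z$, by at most $Cm/\beta$ in mean. It suffices to treat $\log Z$ for fixed $\beta$. We resample the vertices one at a time. After relabeling, it is enough to show that resampling vertex $m$ changes $\E\log Z$ negligibly.

Let $G'$ be the hypergraph on the old vertices. Let $\langle\cdot\rangle$ denote the average with weights proportional to the terms of $Z(G')$. Write $N_j^U$ for the number of edges of level $j$ through $m$ whose other vertices lie in $U$. In the two cases,
\[
\frac{Z(G)}{Z(G')}=1+\Big\langle a(M)\sum_je^{-\beta w_j}N_j^{U(M)}\Big\rangle,\qquad
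\frac{Z(G)}{Z(G')}=1+\Big\langle e^\beta\,1[N_j^U=0\text{ for all }j]\Big\rangle .
\]
Here $U(M)$ is the set of old vertices not covered by $M$, and $a(M)\in[1,e^{\beta A}]$ depends only on $|M|$. Each averaged quantity lies between $0$ and $C(1+\deg m)$.

Replace the average by the mean of $n$ independent samples. This changes the expected logarithm of the ratio by at most $C/\sqrt n$. Given the samples and their sets $U_1,\dots,U_n$, the logarithm is a function of $N=(N_{L,j})$ bounded by $C\sqrt{1+|N|}$, where $|N|=\deg m$.

We have $\E_m|N|\le CY$, where $Y=m^{-1}\sum_iY_i$ and $\E Y^2\le C+o(1)$. Thus the event $Y>B$ contributes at most $C/B+o(1)$. On its complement, both conditional laws of $N$ have mean size at most $CB$. Such laws form a compact set in the metric
\[
\sum_N\sqrt{1+|N|}\,|\mu(N)-\mu'(N)| .
\]
The values of the generating function are continuous on this set and separate its points. Hence any prescribed closeness in this metric follows from sufficient closeness of the generating functions at finitely many arrays $\gamma$. Lemma~\ref{poisson} provides this for all possible samples at once. Choose $n$ and $B$ large, and then the mesh small.
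\end{proof}

\begin{lemma}\label{everywhere}
Let $p\ge2$, and suppose that $m\rho^c\to0$, $\log(1/\rho)=O(\log m)$ and $m^{p-1}\rho^{pc-d}\to\infty$. For every $\delta>0$, with high probability each subset of $I$ of size at least $\delta m$ contains a $p$-set of cost at most $p\|F^\circ\|\rho$.
\end{lemma}

\begin{proof}
Let $X_m$ be the largest size of a set containing no such $p$-set. Take $D$ to be the unit ball, $J=1$ and $W_1=\mathbb M^p$. For any $\Lambda$, the number $\sigma$ defined by \eqref{scale} tends to zero. Thus (U) holds, and $X_m\le\ind(G^{\rm rig})$.

In $G^{\rm res}$, condition on the cells of all vertices. Fix $\varepsilon>0$ and a set $U$ with $|U|\ge\varepsilon m$. Let $\mu_x\le C_\cP\lambda$ be the expected number of vertices of $U$ visiting $x$. By \eqref{density},
\[
\sum_x\mu_x=(1+o(1))\,|U|\vol_s(K)\vol_c(D)\,\rho^{c-d}.
\]
At least $p$ vertices of $U$ visit $x$ with probability at least $\mu_x^p/p!-o(\lambda^p)$. The sites are independent. By Jensen's inequality, for large $m$ the set $U$ contains no edge with probability at most
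\[
\exp(-\varepsilon^p\sigma\lambda^p\rho^{-d}/C)=\exp(-\varepsilon^p\Lambda m/C),
\]
where $C$ does not depend on $\Lambda$. For large $\Lambda$, a union bound over $U$ gives $\E\ind(G^{\rm res})\le\varepsilon m+o(m)$ for every $\cP$. Proposition~\ref{replace} yields $\limsup\E X_m/m\le\varepsilon$. Since $\varepsilon$ is arbitrary, $\E X_m=o(m)$.
\end{proof}

\section{Existence of the limit for independent edges}\label{block}

A \emph{block model} has finitely many vertex types $\tau$, with densities $\nu_\tau>0$, and finitely many edge classes $a$, with densities $\mu_a\ge0$. A class prescribes a weight in $[0,A]$ and the types of the $q$ ends of an edge. The hypergraph $G_n$ has $\lfloor\nu_\tau n\rfloor$ vertices of type $\tau$ and $\lfloor\mu_an\rfloor$ edges of class $a$. Each end is attached independently to a uniform vertex of its type. Edges with a repeated vertex are not allowed in matchings.

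\begin{proposition}\label{interp}
In every block model, $\E H(G_n,\theta n)/n$ converges for each $\theta\in[0,1]$, and the limit is convex in $\theta$.
\end{proposition}

\begin{proof}
Let $V$ be the vertex set, and let $u(E)$ be the number of vertices not covered by an arbitrary set $E$ of edges. We claim that
\begin{equation}\label{cover}
H(G,t)+A|V|=\min_E\big\{w(E)+A(t-|E|)_++Aq|E|+Au(E)\big\}.
\end{equation}
Indeed, the excess $q|E|+u(E)-|V|$ is nonnegative and vanishes exactly for matchings. If it is positive, deleting a suitable edge lowers it by at least one and raises $A(t-|E|)_+$ by at most $A$. So the minimum is attained at a matching.

Denote the right side of \eqref{cover} by $\widehat H$. It remains meaningful when some ends are \emph{loose}, that is, attached to no vertex. For a loose end $e$, let $\Delta_e\ge0$ be the increase of the minimum when its edge is forced into $E$. Adding a vertex attached to a set $S$ of loose ends raises $\widehat H$ by exactly
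\begin{equation}\label{increment}
\min\Big\{A,\min_{e\in S}\Delta_e\Big\}=\int_0^A1[\Delta_e>y\text{ for all }e\in S]\,dy .
\end{equation}

Let $n=n_1+n_2$ with $n_1,n_2\ge n/3$, and let $0\le t_b\le n_b$ for $b=1,2$. We prove that
\begin{equation}\label{subadd}
\E H(G_n,t_1+t_2)\le\E H(G_{n_1},t_1)+\E H(G_{n_2},t_2)+O(n^{2/3}).
\end{equation}
This holds without error if $G_n$ is replaced by the disjoint union of $G_{n_1}$ and $G_{n_2}$. We merge the two vertex sets one type at a time, using loose ends as in \cite{Sal}.

Suppose that the current type has $N_b$ vertices in part $b$, and put $N=N_1+N_2$. A state $\mathbf k=(k_0,k_1,k_2)$ has $k_0$ shared vertices and $k_b$ vertices private to part $b$. An end of this type in part $b$ chooses each shared vertex with probability $1/N$, and each of its private vertices with probability $1/N_b$. It is loose with the remaining probability
\[
s_b=1-k_0/N-k_b/N_b .
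\]
Let $\mathcal H(\mathbf k)=O(n)$ be the mean of $\widehat H$, and set it to zero if some $s_b<0$.

Assume that $N_bs_b\ge N^{2/3}/8$ for both $b$. A new private vertex of part $b$ takes each loose end of that part independently with probability $1/(N_bs_b)$. A new shared vertex takes it with probability $1/(Ns_b)$. Let $X_b$ count the loose ends of part $b$ with $\Delta_e\le y$. Convexity of the exponential and the inequality $e^{-Xv}\le(1-v)^X+v$ for $0\le v\le1$ give
\[
\prod_b\Big(1-\frac1{Ns_b}\Big)^{X_b}
\le\sum_b\frac{N_b}{N}e^{-X_b/(N_bs_b)}
\le\sum_b\frac{N_b}{N}\Big(1-\frac1{N_bs_b}\Big)^{X_b}+8N^{-2/3}.
\]
Writing $\mathbf e_0,\mathbf e_1,\mathbf e_2$ for the unit vectors, we deduce from \eqref{increment} that
\begin{equation}\label{step}
\mathcal H(\mathbf k+\mathbf e_0)\le\sum_{b=1}^2\frac{N_b}{N}\mathcal H(\mathbf k+\mathbf e_b)+8AN^{-2/3}.
\end{equation}

Start with $N-\lceil N^{2/3}\rceil$ vertices, each independently private to part $b$ with probability $N_b/N$. Turn them into shared vertices one by one. By Hoeffding's inequality, the assumption on $s_b$ fails at any given step with probability $O(e^{-N^{1/3}/C})$. Hence \eqref{step} bounds the total increase of the mean by $O(N^{1/3})$. By \eqref{increment}, the missing vertices at the start and at the end account for $O(N^{2/3})$. Rounding the numbers of vertices and edges accounts for $O(1)$. This proves \eqref{subadd}.

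A theorem of de Bruijn and Erd\H os \cite{dBE} says that $a_n/n$ converges whenever $a_n\ge0$ and $a_{n_1+n_2}\le a_{n_1}+a_{n_2}+O((n_1+n_2)^{2/3})$ for $n_1/2\le n_2\le2n_1$. Taking $t_b=\theta n_b$ gives convergence. Taking $n_1=n_2$ and $t_b=\theta_bn_b$ gives midpoint convexity. The limit is $A$-Lipschitz in $\theta$, and hence convex.
\end{proof}

\section{Asymptotics of the optimal value}\label{asym}

\subsection{The limit theorem}

For an integer $q\ge2$ with $qc>d$, put
\[
r=m^{-(q-1)/(qc-d)},\qquad\text{so that}\qquad m^{q-1}r^{qc-d}=1,\quad mr^c\to0 .
\]
For $0<\theta<1/q$, let $M_m(\theta)$ be the least value of $\sum_S\cost(S)/r$ over families of $\lceil\theta m\rceil$ disjoint $q$-sets.

\begin{proposition}\label{matching}
There is a convex nondecreasing function $h_q:(0,1/q)\to(0,\infty)$ such that $M_m(\theta)/m\to h_q(\theta)$ in probability.
\end{proposition}

\begin{proof}
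Fix $A>0$. Let $G^A$ have as edges the $q$-sets of cost at most $Ar$, with weights $\cost(S)/r$. We first show that $\E H(G^A,\theta m)/m$ has a limit $h^A(\theta)$, convex on $[0,1]$.

Use Definition~\ref{model} with $p=q$, $\rho=r$, $\sigma=\Lambda=1$, and $D$ of radius $R=\sqrt d+A\|F\|$. Marks $(\Theta_i,u_i)$, $1\le i\le q$, determine the convex function
\[
\xi\mapsto\sum_iT_F\big(\xi,\Theta_i(\R^s\times\{-u_i\})\big).
\]
It is the objective for the affine hulls of the targets, centered at the site and scaled by $1/r$. Since $qc>d$, it is coercive for almost all orientations. Let $W_j$ consist of the marks for which it is coercive, its lexicographically first minimizer lies in $[0,1)^d$, and its minimum lies in $((j-1)A/J,jA/J]$. A zero minimum is assigned to level $1$. Put $w_j=jA/J$. The first minimizer determines the site, so (U) holds.

Call a $q$-set \emph{marginal} if some point lies within $2Rr$ of all its targets and of one of their rims. By Lemma~\ref{basic}(b), the expected number of marginal sets is $o(m)$. Let $S$ be nonmarginal. If $y$ is within $2Rr$ of all its targets, then each of them coincides with its affine hull inside $\mathbb B[y;2Rr]$. In particular, if $S$ is an edge of $G^{\rm rig}$, then its cost equals the optimal value for the affine hulls.

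Conversely, let $\cost(S)\le Ar$. An optimal center is then a local, and hence global, minimizer for the affine hulls. All such minimizers lie within $A\|F\|r$ of every hull. Those within $A\|F\|r$ of every target form a nonempty, closed and relatively open subset of the convex set of minimizers, and so exhaust it. It follows that all the targets visit the site of the first minimizer. Thus $S$ is almost surely an edge of $G^{\rm rig}$, and
\begin{equation}\label{discrete}
\E\big|H(G^A,\theta m)-H(G^{\rm rig},\theta m)\big|\le Am/J+o(m).
\end{equation}

Now consider $G^{\rm res}$, conditioned on the cells. With high probability, each cell $\tau$ contains $(P(\tau)+o(1))m$ vertices. Sites with more than $q$ visitors carry $O(\lambda m)=o(m)$ edges in expectation. Classify the other edges by their level and the cells of their vertices. By \eqref{density} and the independence of the sites, the size of each class divided by $m$ converges in probability to a constant. Given the class at each site, these edges are independent uniform choices of distinct vertices in the prescribed cells. So $G^{\rm res}$ can be coupled with a block model up to $o(m)$ vertices and edges.

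By Proposition~\ref{interp}, $\E H(G^{\rm res},\theta m)/m$ has a convex limit. Take $J$ large and then the mesh small. Proposition~\ref{replace} and \eqref{discrete} show that $h^A$ exists and is convex. Changing one target changes $H(G^A,\theta m)$ by at most $A$. By the bounded differences inequality, $H(G^A,\theta m)/m\to h^A(\theta)$ in probability.

The functions $h^A$ are nondecreasing in $A$ and $\theta$. Put $h_q=\sup_Ah^A$. For every $A$,
\begin{equation}\label{lower}
H(G^A,\theta m)\le M_m(\theta).
\end{equation}
Apply Lemma~\ref{everywhere} with $p=q$ and $\rho=B_mr$, where $B_m\to\infty$ and $B_m\le\log m$. Greedy selection gives $M_m(\theta)\le CB_mm$ with high probability. Since $B_m$ may grow arbitrarily slowly, $M_m(\theta)/m$ is bounded in probability. Hence $h_q$ is finite on $(0,1/q)$, and it is continuous there by convexity.

By Lemma~\ref{basic}(b), the expected number of $q$-sets of cost at most $Ar$ is at most $CA^{qc-d}m$, with $C$ independent of $A$. Thus $h^A(\theta)\ge A(\theta-CA^{qc-d})>0$ for small $A$.

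Finally, let $\theta<\theta'<1/q$ and choose $A$ with $A(\theta'-\theta)>h_q(\theta')+1$. With high probability, a minimizer for $H(G^A,\theta'm)$ has at least $\theta m$ edges. Then $M_m(\theta)\le H(G^A,\theta'm)$. Let $\theta'\downarrow\theta$ and combine this with \eqref{lower}.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A)}. Let $q\ge2$ be an integer, and let $k=k(m)$ satisfy $k/m\to\alpha$, where $1/q<\alpha<1/(q-1)$.
\begin{enumerate}
\item[\rm(a)] If $q(d-s)\le d$, then $v_k=0$ with high probability.
\item[\rm(b)] If $q(d-s)>d$, then
\[
\frac{v_k}{m^{1-(q-1)/(q(d-s)-d)}}\longrightarrow h_q\big(1-(q-1)\alpha\big)\in(0,\infty)\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) After changing the reference point, we may assume that $0\in\operatorname{int}K$. For almost all orientations, the normal spaces of $q$ targets are linearly independent. Such targets have a common point as soon as their vectors $z$ are close enough.

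Divide $\R^d$ into cubes of side $t\le1$, and discard those containing $z$ with probability less than $\delta t^d$. The discarded cubes have total probability at most $C\delta$. In each other cube, the conditional density of $\Theta$ is at most $\|g\|_\infty/\delta$. Group the targets of each such cube into $q$-sets in the order of their indices. For small $t$, each group has a common point with probability at least $1-\delta$. Give one center to every successful group and one to every remaining target. With high probability, this uses at most $(1/q+C\delta)m$ centers. For small $\delta$, this is less than $k$.

(b) Put $\theta=1-(q-1)\alpha\in(0,1/q)$, and fix $\theta'\in(\theta,1/q)$. Take an optimal family for $M_m(\theta')$. If $q\ge3$, Lemma~\ref{everywhere} applies with $p=q-1$ and $\rho=r/\log m$. It lets us group all but $\delta m$ of the remaining targets into $(q-1)$-sets of total cost $o(mr)$. All targets still left become singletons. In every case, the number of clusters is at most
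\[
\frac{(1-\theta')m}{q-1}+\delta m,
\]
which is less than $k$ for small $\delta$ and large $m$. Hence, with high probability,
\begin{equation}\label{upper}
v_k\le rM_m(\theta')+o(mr)\le Cmr .
\end{equation}

Conversely, take an optimal partition. A cluster of size $n>q$ contains at least $n/(2q+2)$ disjoint $(q+1)$-sets. For fixed $B$, the expected number of $(q+1)$-sets of cost at most $Br$ is $O(m\cdot mr^c)=o(m)$. By superadditivity and \eqref{upper}, at most $Cm/B$ of the chosen sets have a larger cost. As $B$ is arbitrary, clusters of size greater than $q$ contain $o(m)$ targets in probability.

If $k_q$ clusters have size exactly $q$, it follows that $m-o(m)\le(q-1)k+k_q$. Thus $k_q\ge\theta m-o(m)$, and $v_k\ge rM_m(\theta'')$ with high probability for each $\theta''\in(0,\theta)$. Proposition~\ref{matching} and the continuity of $h_q$ complete the proof.
\end{proof}

\begin{remark}
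For segments in the plane, the order in (b) is $m^{-1/(q-2)}$. By monotonicity in $k$, the \emph{total} cost therefore tends to zero in probability for every $\alpha>0$. In general, Lemma~\ref{basic}(a) shows that any $k\le m$ centers need time at least $m^{-1/c}/C$ to serve a new independent target, with probability at least $1/2$. This exceeds $v_k/m$ by a power of $m$. The optimal value thus greatly underestimates the cost of serving new demand.
\end{remark}

\subsection{Segments in three dimensions}

\begin{theorem}\label{segments}
Let $d=3$, $F=\mathbb B[0;1]$ and $K=[0,\ell]$, and let $P$ be uniform on $[0,1]^3\times O(3)$. If $k/m\to\alpha\in(1/2,1)$, then $v_k$ converges in probability to a constant $C_\ell(\alpha)$, and
\[
\lim_{\ell\to0}\ell^2C_\ell(\alpha)=\frac2\pi\int_{2\alpha-1}^1\frac{\log(1/u)}{1+u}\,du .
\]
The right side tends to $\pi/6$ as $\alpha\downarrow1/2$.
\end{theorem}

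\begin{proof}
Here $q=2$ and $r=1/m$, so Theorem~\ref{main} gives $C_\ell(\alpha)=h_2(1-\alpha)$. The cost of a pair is the distance between its segments. If they form an angle $\varphi$, the relative positions giving distance at most $t$ fill a volume $2t\ell^2\sin\varphi+O(t^2)$. The mean of $\sin\varphi$ is $\pi/4$. Multiply all weights by $\pi\ell^2/2$, and put $\tilde h_\ell=(\pi\ell^2/2)h_2$. The mean number of edges of weight at most $w$ at a vertex then tends to $w$ away from the boundary of the cube. Near the boundary, its limit is at most $w$.

We compare with the complete bipartite graph on $n+n$ vertices with independent exponential costs of mean one. Let $\mathcal M_j$ be the least cost of a matching with $j$ edges. By \cite{LW,NPS},
\[
\E\mathcal M_j=\sum_{a,b\ge0,\ a+b<j}\frac1{(n-a)(n-b)}.
\]
Let $j=\lceil2\theta n\rceil$ with $\theta<1/2$, and let $j'=\lceil(j+n)/2\rceil$. Deleting a vertex raises $\mathcal M_j$ by at most $\mathcal M_{j+1}-\mathcal M_j\le\mathcal M_{j'}/(j'-j)$, since $\mathcal M_j$ is convex in $j$. The greedy algorithm gives $\E\mathcal M_{j'}^2=O(1)$. The Efron--Stein inequality, applied to the rows of the cost matrix, gives $\operatorname{Var}\mathcal M_j=O(1/n)$. After the costs are multiplied by $n$, the optimal cost per vertex therefore converges in probability to the convex function
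\[
\tilde h(\theta)=\frac12\iint_{x,y\ge0,\ x+y\le2\theta}\frac{dx\,dy}{(1-x)(1-y)}=\int_{1-2\theta}^1\frac{\log(1/u)}{1+u}\,du .
\]

For $A>0$, consider the maximum of $\sum_{e\in M}(A-w(e))$ over matchings, divided by the number of vertices. In the two models it converges, respectively, to
\[
\tilde h_\ell^*(A)=\sup_{0\le\theta<1/2}\big(A\theta-\tilde h_\ell(\theta)\big)
\quad\text{and}\quad
\tilde h^*(A)=\sup_{0\le\theta<1/2}\big(A\theta-\tilde h(\theta)\big),
\]
where $\tilde h_\ell(0)=0$. In the geometric model, this maximum equals $A/2-H(G^A,m/2)/m$. So $\tilde h_\ell^*(A)$ is approximated by the block models in the proof of Proposition~\ref{matching}, with $J$ large and mesh at most $\ell$.

In such a block model, the neighborhood of radius $R$ of a random vertex converges to a multitype Poisson branching tree. Except with probability $O(R\ell)$, it involves no cell near the boundary of the cube. After types are forgotten, every vertex then has an independent Poisson$(A/J)$ number of child edges of each level. The bipartite model, with weights truncated and rounded in the same way, has the same local limit.

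For graphs with bounded degrees and finitely many weights, the maximum weight of a matching per vertex is determined, up to any prescribed error, by the distribution of neighborhoods of a sufficiently large fixed radius \cite{NO}. Vertices of large degree can be removed at a uniformly small cost, since the limiting degrees are dominated by Poisson$(A)$. Hence $\tilde h_\ell^*(A)\to\tilde h^*(A)$ as $\ell\to0$. For $A\le0$, both functions vanish.

For $0<\theta<1/2$, the concave function $A\theta-\tilde h^*(A)$ tends to $-\infty$ as $|A|\to\infty$. Pointwise convergence of concave functions therefore gives
\[
\tilde h_\ell(\theta)=\sup_A\big(A\theta-\tilde h_\ell^*(A)\big)\longrightarrow\tilde h(\theta).
\]
Take $\theta=1-\alpha$. The last assertion follows from $\int_0^1\log(1/u)/(1+u)\,du=\pi^2/12$.
\end{proof}

\section{Conclusion}\label{concl}

Under Assumption (A), we have proved a limit theorem for the generalized multi-source Weber problem at every ratio $\alpha\in(0,1)$ whose reciprocal is not an integer. The order of the optimal value changes at infinitely many ratios. Between them, the constant is a limit of optimal values of matching problems with independent edges. The transitions at $\alpha=1/q$, the values of $h_q$ for $q\ge3$, and the case of curved targets remain open.

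\end{document}
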